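\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Approximation Rates for the Bellman Equation of\\ Convex Scoring Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Han, Liu and Yu reduce risk-sensitive control under a convex scoring function to a Bellman equation whose state includes the accumulated cost. They show, without continuity of the model, that its solution is a pointwise limit of policy values. We determine the speed of this approximation when the augmented state may take only $n$ values. For every continuous score, every Borel model and every horizon $T$, the uniform error is at most an absolute constant times the second modulus of smoothness of the score at scale $\sqrt{\min\{n,T\}}/n$. The order is exact for every score that is convex in the cost, smooth near the ends of the cost range, and neither affine nor exponential. For mean-variance utility, accuracy $\eps$ requires of the order of $\min\{\sqrt{T/\eps},1/\eps\}$ augmented states, whereas the usual grid uses $T/\eps$. Our policies round the accumulated cost so as to preserve the expected slope of the value function.

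\vspace{0.1in}
\noindent\textbf{Keywords}: Risk-sensitive reinforcement learning, convex scoring function, augmented state process, finite-state controller, modulus of smoothness, error analysis
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually minimizes the expected total cost in a Markov decision process (MDP). For this objective the agent needs to know only the time and the current state. In trading and other applications where large losses matter, the expectation is replaced by a risk measure of the total cost. The best action then depends on the cost paid so far, and the standard remedy is to add this quantity to the state (\citealp{BO11,BR14}).

Scoring functions, which originate in forecast evaluation (\citealp{G11}), give a common description of many such objectives. With $X_T$ the total cost, \citet{HLY25} study
\begin{equation}\label{prob}
\inf_{\pi}\ \inf_{\upsilon\in\R}\ h\big(\E_\pi[f(X_T,\upsilon)],\upsilon\big).
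\end{equation}
This covers variance, Expected Shortfall (ES), entropic Value-at-Risk and mean-risk utilities. Their Theorem 1, on which their algorithm rests, gives a Bellman equation for each $\upsilon$ and a sequence of policies whose values converge pointwise to its solution. The MDP need not be continuous. The theorem gives no rate, and its policies carry a real-valued augmented state. \citet{CL26} obtain sample complexity bounds for a similar class of objectives, also with a real-valued augmented state.

The closest quantitative results round each cost to a uniform grid. With total cost in $[0,1]$ and $n$ grid points, this gives an error $O(T/n)$ for Lipschitz objectives; see \citet{BMSX22}, \citet{WKS23} and \citet{WLKS24}. \citet{MTDBD26} prove the discounted analogue for ES. These bounds are of first order in $1/n$ however smooth the score is, and they say nothing when $n\le T$. Memory has also been studied for exact ES constraints (\citealp{KM18}) and for finite partially observed models (\citealp{KES26}).

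We strengthen Theorem 1 of \citet{HLY25} to a uniform estimate of optimal order, with no further regularity assumption. The relevant scale is
\[
\sigma_{n,T}=\frac{\sqrt{\min\{n,T\}}}{n}.
\]

Firstly, we show that $n$ augmented states approximate the optimal value to within the \emph{second} modulus of smoothness of $f(\cdot,\upsilon)$ at scale $\sigma_{n,T}$, up to an absolute constant (Theorem \ref{t:upper}). For a smooth score the error is $O(\min\{T/n^2,1/n\})$. Mean-preserving rounding, familiar from categorical distributional RL (\citealp{RBDMT18}), does not achieve this (Example \ref{ex}). We preserve the slope of the value function instead, on a mesh that adapts to its curvature.

Secondly, we prove a matching lower bound for each individual score, jointly in $n$ and $T$ (Theorem \ref{t:lower}). Affine and exponential scores need no augmented state, and no other score admits a rate better than $\sigma_{n,T}^2$.

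Finally, we carry both bounds through the minimization over $\upsilon$ for deviation measures and mean-risk utilities (Theorem \ref{t:risk}). Like the theorem they improve, our results concern the existence of good policies in a given model. We make no claim about the number of samples needed to learn them, and we have not optimized the constants.

Section \ref{sec:pre} fixes the notation, and Section \ref{sec:form} defines finite augmented states. Section \ref{sec:method} states the main results and describes the policies. Section \ref{sec:app} treats mean-risk utilities. All proofs are in Section \ref{sec:proof}.

\section{Preliminaries}\label{sec:pre}

\subsection{Markov Decision Process}

Let $\mathcal S$ and $\mathcal A$ be standard Borel spaces, $p(\dd s'|s,a)$ a Borel kernel, and $c(s,a,s')$ a bounded Borel cost. Decisions are taken at times $0,\dots,T-1$. Policies may be randomized and may depend on the history. Our results hold under either of two conventions.
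\begin{itemize}
\item[(D)] Action laws have densities with respect to a nonzero $\sigma$-finite measure $\nu_{\mathcal A}$. Measurable means Borel, and $\inf_a$ is the $\nu_{\mathcal A}$-essential infimum.
\item[(U)] Action laws are arbitrary. Measurable means universally measurable, and $\inf_a$ is the ordinary infimum.
\end{itemize}
In finite models we use counting measure, and the conventions coincide.

\begin{remark}
\citet{HLY25} define policies by densities, but use the ordinary infimum and point masses in their Theorem 1. One of the two conventions has to be chosen: if $\mathcal A=[0,1]$ and $c=\mathbf 1_{\{a\ne0\}}$, no Lebesgue density approaches the ordinary infimum.
\end{remark}

\subsection{Risk Measures and Scoring Functions}

A convex scoring function is a function $f(y,\upsilon)$ that is convex in $\upsilon$. Given a transform $h$ that is continuous and increasing in its first argument, it defines the risk measure $\rho(X)=\inf_\upsilon h(\E[f(X,\upsilon)],\upsilon)$.

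For a continuous function $\varphi$ on a compact interval $I$, the second modulus of smoothness is
\[
\omega(\varphi,\sigma;I)=\max\big\{|\varphi(z+r)-2\varphi(z)+\varphi(z-r)|:\ 0\le r\le\sigma,\ z\pm r\in I\big\}.
\]
We omit $I$ when $I=[0,1]$. We use two standard facts (\citealp[Chapter 2, Section 7, and Chapter 6, Theorem 2.4]{DL93}). The first is that $\omega(\varphi,k\sigma;I)\le k^2\omega(\varphi,\sigma;I)$ for positive integers $k$. The second is that for $0<\sigma\le1$ there is a function $g$ on $[0,1]$ with Lipschitz derivative such that
\begin{equation}\label{Kfun}
\|\varphi-g\|_\infty+\sigma^2\|g''\|_\infty\le C\,\omega(\varphi,\sigma).
\end{equation}
Throughout, $C$ denotes an absolute constant that may change from line to line. We call $\varphi$ \emph{exponential} on an interval if it has the form $k_0+k_1z$ or $k_0+k_1e^{k_2z}$ there.

\section{Problem Formulation}\label{sec:form}

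The accumulated cost evolves by $X_{t+1}=X_t+c(S_t,A_t,S_{t+1})$. It is the negative of the augmented state in \citet{HLY25}. For the process started at time $t$ from $(S_t,X_t)=(s,x)$, put
\[
V^\pi_{t,\upsilon}(s,x)=\E_\pi[f(X_T,\upsilon)],\qquad V^*_{t,\upsilon}(s,x)=\inf_\pi V^\pi_{t,\upsilon}(s,x).
\]
The value of \eqref{prob} is then $\inf_\upsilon h(\E[V^*_{0,\upsilon}(S_0,0)],\upsilon)$. Let $\mathcal D$ be the set of triples $(t,s,x)$ with $x\ge0$ from which $X_T\le1$ almost surely under every policy.

\begin{assumption}\label{ass}
We have $c\ge0$ and $(0,S_0,0)\in\mathcal D$ almost surely, and $f$ is continuous on $[0,1]\times\R$.
\end{assumption}

The conditions on the costs only fix the units. Any bounded cost and any bounded range of starting values $x$ can be brought into $\mathcal D$ by shifting and rescaling. Values of $f$ with $y\notin[0,1]$ play no role on $\mathcal D$, so we may extend $f$ continuously. The next lemma is classical.

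\begin{lemma}\label{l:bellman}
Let $\varphi:\R\to\R$ be continuous. The recursion
\[
U^\circ_T(s,x)=\varphi(x),\qquad U^\circ_t(s,x)=\inf_a\int U^\circ_{t+1}\big(s',x+c(s,a,s')\big)\,p(\dd s'|s,a)
\]
defines measurable functions, and $U^\circ_t(s,x)=\inf_\pi\E_\pi[\varphi(X_T)]$. For every $\eta>0$, some measurable rule $\pi^\eta_t(\cdot|s,x)$ attains the infimum in the recursion to within $\eta$ at every $(s,x)$.
\end{lemma}

In particular, $V^*$ solves the Bellman equation. We ask how closely it can be approached when $X_t$ is replaced by a variable with $n$ values.

\begin{definition}[$n$-state controller]
An $n$-state controller has a memory $M_t\in\{1,\dots,n\}$, initialized from the starting triple $(t,s,x)$. The law of $A_t$ is a measurable function of $(t,S_t,M_t)$. The law of $M_{t+1}$ is a measurable function of $(t,S_t,M_t,A_t,S_{t+1})$.
\end{definition}

Every discretization of $X_t$ with $n$ points is of this form, even if it is random or depends on the time, the state and the model.

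\section{Methodology}\label{sec:method}

\begin{theorem}[Bellman equation with a finite augmented state]\label{t:upper}
Under Assumption \ref{ass}, for all $n,T\ge1$, $\upsilon\in\R$ and $\eta>0$, there is an $n$-state controller $\pi_{\upsilon,n}$ such that
\begin{equation}\label{main}
0\le V^{\pi_{\upsilon,n}}_{t,\upsilon}(s,x)-V^*_{t,\upsilon}(s,x)\le C\,\omega\big(f(\cdot,\upsilon),\sigma_{n,T}\big)+\eta
\qquad\text{for all }(t,s,x)\in\mathcal D.
\end{equation}
The same bound is achieved by a feedback policy $\pi(\cdot|t,s,x)$ that uses at most $n$ different action laws at each $(t,s)$.
\end{theorem}

\begin{remark}
Take $\eta=1/n$. Since $\sigma_{n,T}\le n^{-1/2}$, the convergence in Theorem 1 of \citet{HLY25} becomes uniform in $(t,s,x)$, in $\upsilon$ on compact sets, in the model and in the horizon. If $h$ is Lipschitz in its first argument, applying \eqref{main} at an optimal $\upsilon$ gives the same rate for Problem \eqref{prob}. Convexity in $\upsilon$ is not used.
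\end{remark}

\subsection{Part 1: Slope-preserving Rounding}

Even for a smooth score, the optimal value has kinks where the best action changes. These kinks defeat the usual rounding.

\begin{example}\label{ex}
Let $T=2$ and $f(y,\upsilon)=(y-\upsilon)^2$ with $\upsilon=1/2$. Take a uniform grid of small mesh $\delta$, and let $\theta$ be the midpoint of a cell containing $1/4$. The first cost is $\theta\pm\delta/4$ with equal probabilities, and the next state does not record it. The agent then chooses between the costs $0$ and $1-2\theta$. The correct choice depends on the sign, and an error costs $(1-2\theta)\delta/2$. After mean-preserving rounding to the two neighbouring grid points, every rule errs with probability at least $1/4$. The loss is of order $1/n$, whereas \eqref{main} gives $O(1/n^2)$.
\end{example}

Call $g:\R\to\R$ \emph{regular} if $g'$ is $1$-Lipschitz and $g$ is affine on each side of $[0,1]$. The range of $g'$ is then an interval of length at most $1$. By \eqref{Kfun}, it is enough to treat regular scores. Primes below denote right derivatives in the cost variable.

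\begin{lemma}\label{l:exact}
Let $g$ be regular and $\eta>0$, and let $U^\circ$ be given by Lemma \ref{l:bellman} with $\varphi=g$. There are measurable functions $U_t$ and rules $\pi_t(\cdot|s,z)$ such that $U_T=g$, $U_t\le U_t^\circ+\eta$ on $\mathcal S\times[0,\infty)$, and:
\begin{itemize}
\item[(1)] $U_t(s,y)-y^2/2$ is concave in $y$, and $U'_t(s,y)$ lies in the range of $g'$;
\item[(2)] if the action at $s$ is drawn from $\pi_t(\cdot|s,z)$, then $\E[U_{t+1}(S_{t+1},y+c)]\ge U_t(s,y)$ for all $y\in\R$, and the two sides have the same value and right derivative at $y=z$;
\item[(3)] $\pi_t(\cdot|s,z)=\pi_t(\cdot|s,1)$ for $z\ge1$.
\end{itemize}
\end{lemma}

Fix $(t,s)$ and suppress it from the notation. The convex function $y^2-U(y)$ has slope and Bregman divergence
\[
P(z)=2z-U'(z),\qquad D_z(y)=U(z)+U'(z)(y-z)+(y-z)^2-U(y).
\]
By Lemma \ref{l:exact}(1), $P(z)-z$ is nondecreasing and right-continuous, and
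\begin{equation}\label{Dbounds}
P(1)-P(0)\le3,\qquad \tfrac12(y-z)^2\le D_z(y)\le(y-z)^2+|y-z|.
\end{equation}
To \emph{round} a point $z$ in a cell $[l,r)$ containing it, set
\[
m_-=P(z)-P(l),\qquad m_+=P(r)-P(z),\qquad\lambda=\frac{m_-}{m_-+m_+}.
\]
Let $\hat z=r$ with probability $\lambda$, and $\hat z=l$ otherwise. Then $\E[P(\hat z)]=P(z)$. We call $\ell=\E[D_{\hat z}(z)]$ the loss of the rounding.

Our policies maintain a point $z_t\ge0$ in place of $X_t$. If $z_t<1$, they round it in some cell contained in $[0,1)$, using the function $P$ of $(t,S_t)$. This gives a point $\hat z_t$ and a loss $\ell_t$. If $z_t\ge1$, put $\hat z_t=z_t$ and $\ell_t=0$. Then
\[
A_t\sim\pi_t(\cdot|S_t,\hat z_t),\qquad z_{t+1}=\hat z_t+c(S_t,A_t,S_{t+1}).
\]
Once $\hat z_t\ge1$, this remains true at all later times. By Lemma \ref{l:exact}(3), one absorbing memory state therefore represents all such points.

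\begin{lemma}\label{l:loss}
Every rounding satisfies $\ell\le(r-l)\lambda m_+\le(r-l)m_-$. From the starting triple $(t_0,s,x)$, and for any choice of cells,
\[
\E[g(X_T)]\le U_{t_0}(s,x)+D_{z_{t_0}}(x)+\mathcal L,\qquad\text{where }\ \mathcal L=\E\sum_{t=t_0}^{T-1}\ell_t.
\]
\end{lemma}

The lemma does not require $z_t$ to stay close to $X_t$. A memory state stands for a parabola lying above the value function, in the spirit of the supporting hyperplanes of \citet{SS73}. Its slope is a promise kept in expectation, much like the promised utility of \citet{SS87}. From now on $z_{t_0}=x$ unless stated otherwise, so that $D_{z_{t_0}}(x)=0$.

\begin{proposition}\label{p:short}
For $n\ge2$, the cells can be chosen so that the policy is an $n$-state controller and $\mathcal L\le36T/n^2$.
\end{proposition}

\subsection{Part 2: Removing the Horizon}

For long horizons we cannot afford a new mesh at every step. We use nested dyadic meshes and change the mesh only when the local curvature has changed by a constant factor. Given a small $\eps>0$, define at each $(t,s)$
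\[
\tau=\eps^{3/2},\qquad Z(z)=\int_\R e^{-D_z(y)/\tau}\,\dd y,\qquad\delta^*(z)=\frac{\eps Z(z)^2}{\tau}.
\]
Thus $Z(z)$ measures the length over which $D_z$ stays below about $\tau$. The policy stores a mesh size $\delta$. Whenever $z_t<1$, it proceeds as follows.
\begin{itemize}
\item[(a)] If $\delta^*(z_t)/8<\delta<\delta^*(z_t)$, keep $\delta$. Otherwise, and at the starting time, \emph{reset} $\delta$ to the power of $2$ in $(\delta^*(z_t)/4,\delta^*(z_t)/2]$.
\item[(b)] Round $z_t$ in the cell $[l,l+\delta)$ with $l\in\delta\mathbb Z$ that contains it.
\end{itemize}

\begin{proposition}\label{p:long}
There is an absolute constant $\eps_0>0$ such that, for $\eps\le\eps_0$ and every $T$, this policy is a controller with at most $C/\eps$ states, and $\mathcal L\le202\,\eps$.
\end{proposition}

The proof uses $-\log Z$ as a potential, which resembles the entropic barrier of \citet{BE15}. The count of states is a version of the cap covering argument of \citet{BL88}.

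\subsection{Part 3: Optimality of the Rate}

If $f(\cdot,\upsilon)$ is exponential, the accumulated cost factors out of the Bellman equation and one memory state suffices (\citealp{HM72}). This covers the expectation, the entropic risk measure and the entropic Value-at-Risk. There are no other exceptions.

\begin{theorem}[Optimality]\label{t:lower}
Suppose that $\varphi=f(\cdot,\upsilon)$ is continuous and not exponential on $[0,1]$, and let $J\subset(0,1)$ be a compact interval. There is $\gamma>0$, depending only on $\varphi$ and $J$, with the following property. For all $n\ge1$ and $T\ge2$, there is a finite MDP with costs in $[0,1/T]$ in which every $n$-state controller $\pi$ satisfies
\[
\E\big[V^\pi_{0,\upsilon}(S_0,0)-V^*_{0,\upsilon}(S_0,0)\big]\ge
\begin{cases}
\gamma\,\sigma_{n,T}^2&\text{in general},\\
\gamma\,\big(\sigma_{n,T}^2+\omega(\varphi,\sigma_{n,T};J)\big)&\text{if $\varphi$ is convex}.
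\end{cases}
\]
Consequently, the order in \eqref{main} is exact for $n$-state controllers if $\varphi$ has a Lipschitz derivative, or if $\varphi$ is convex and has a Lipschitz derivative near $0$ and $1$.
\end{theorem}

For scores that are neither convex nor smooth in the cost, we do not claim that the two bounds match. The proof rests on the following limit to adding numbers with finite memory. For deterministic counters with worst-case guarantees, see \citet{W24}. We need randomized updates and the mean absolute error.

\begin{lemma}\label{l:track}
Let $0\le K\le n$. Let $\xi_0$ be uniform on $[0,2]$ and $\xi_1,\dots,\xi_K$ uniform on $[0,1/K]$, all independent, and put $\Sigma_k=\xi_0+\dots+\xi_k$. Let $M_0,\dots,M_K$ take values in $\{1,\dots,n\}$, where $M_0$ is a function of $\xi_0$ and $M_k$ is a function of $(M_{k-1},\xi_k)$. Let $A$ be a real function of $M_K$. Each function may use fresh independent randomness. Then
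\[
\E|\Sigma_K-A|\ge\frac{\sqrt{K+1}}{20000\,n}.
\]
\end{lemma}

The next result converts this error into a loss under the given score. For $z^*\in(0,1)$, put $\varrho=\min\{z^*,1-z^*\}$ and $I(z^*)=[z^*-\varrho/4,z^*+\varrho/4]$.

\begin{proposition}\label{p:hard}
Let $\varphi$ be continuous and not exponential on $I=I(z^*)$. There are $r_0,\gamma>0$ such that, for all $n\ge1$ and $T\ge2$, some finite MDP with costs in $[0,1/T]$ has the following property. For every $|b|\le r_0/2$ and every $n$-state controller $\pi$,
\[
\E_\pi[\varphi(X_T+b)]-\inf_{\pi'}\E_{\pi'}[\varphi(X_T+b)]\ge\gamma\,\sigma_{n,T}^2.
\]
If $\varphi$ is convex, the term $\gamma\,\omega(\varphi,\sigma_{n,T};I)$ may be added on the right.
\end{proposition}

\section{Application: Mean-risk Utilities}\label{sec:app}

Let $\kappa\in\R$, and let $u:\R\to\R$ be convex with $u(0)=0<u(z)$ for $z\ne0$. The score $f(y,\upsilon)=\kappa y+u(y-\upsilon)$, with $h(x,\upsilon)=x$, gives
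\[
\rho(X)=\kappa\,\E[X]+\min_\upsilon\E[u(X-\upsilon)].
\]
Let $\mathrm{Gap}(n,T)$ be the supremum, over all MDPs satisfying Assumption \ref{ass}, of the difference between the infimum of $\rho(X_T)$ over $n$-state controllers and its infimum over all policies.

\begin{theorem}\label{t:risk}
Suppose that $u$ has a Lipschitz derivative near $\pm1$, and that $\kappa z+u(z)$ is not exponential on $[-1,1]$. There is $\gamma>0$, depending only on $\kappa$ and $u$, such that for all $n\ge1$ and $T\ge2$,
\[
\gamma\,\omega(u,\sigma_{n,T};[-1,1])\le\mathrm{Gap}(n,T)\le C\,\omega(u,\sigma_{n,T};[-1,1]).
\]
\end{theorem}

Table \ref{tab} lists some consequences. Scores with a kink, such as that of ES at a fixed level, behave like $q=1$. For them the second modulus has the same order as the first, and the gain from smoothness is absent.

\begin{table}[h]
\centering
\caption{Exact orders. The uniform-grid bounds cited in the introduction use $T/\eps$ states.}\label{tab}
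\begin{tabular}{lcc}
\toprule
Objective&$\mathrm{Gap}(n,T)$&States for accuracy $\eps$\\
\midrule
Variance, asymmetric variance&$\min\{T/n^2,1/n\}$&$\min\{\sqrt{T/\eps},1/\eps\}$\\
Mean-variance utility&$\min\{T/n^2,1/n\}$&$\min\{\sqrt{T/\eps},1/\eps\}$\\
$u(z)=|z|^q$, $1\le q\le2$&$\sigma_{n,T}^q$&$\min\{\sqrt T\eps^{-1/q},\eps^{-2/q}\}$\\
\bottomrule
\end{tabular}
\end{table}

\section{Proofs}\label{sec:proof}

\begin{proof}[Proof of Lemma \ref{l:bellman}]
Argue by backward induction, and write $F(s,x,a)$ for the integral in the recursion. All functions involved are bounded when $x$ is bounded.

Under (U), lower semianalyticity is preserved by Borel substitution, by integration against a Borel kernel and by partial minimization. A lower semianalytic function also has universally measurable $\eta$-minimizers. These facts are Lemma 7.30 and Propositions 7.47, 7.48 and 7.50 of \citet{BS78}.

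Under (D), let $\nu$ be a probability measure equivalent to $\nu_{\mathcal A}$. Then $U_t^\circ(s,x)<r$ if and only if $\nu\{a:F(s,x,a)<r\}>0$, so $U_t^\circ$ is Borel. Take $\pi^\eta_t$ to be $\nu$ conditioned on $\{a:F<U^\circ_t+\eta\}$.

In both cases, $\E[U^\circ_t(S_t,X_t)]$ is nondecreasing in $t$ under every policy, and it increases by at most $\eta$ per step under $\pi^\eta$. This identifies $U^\circ$ with the optimal value.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:exact}]
Fix an integer $k\ge2T/\eta$. At $(t,s)$, allow only the rules $\pi^{1/k}_t(\cdot|s,i/k)$ for $0\le i\le k$, and write $\E_i$ for the corresponding expectations. Define
\[
U_T=g,\qquad U_t(s,y)=\min_i\E_i[U_{t+1}(S_{t+1},y+c)].
\]
By induction, both $U_t$ and $U^\circ_t$ satisfy (1). Since $c\ge0$, both are affine with slope $g'(1)$ on $[1,\infty)$.

The function $y\mapsto\E_i[U^\circ_{t+1}(S_{t+1},y+c)]-U^\circ_t(s,y)$ is $1$-Lipschitz, is constant on $[1,\infty)$, and is at most $1/k$ at $y=i/k$. Hence, by induction, $U_t\le U^\circ_t+2(T-t)/k$ for $y\ge0$.

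Among the indices attaining the minimum at $y=z$, choose the first one with the smallest right derivative. This is a measurable choice, and it defines $\pi_t(\cdot|s,z)$. The right derivative of a finite minimum is the smallest right derivative of an active member, which gives (2). On $[1,\infty)$ the competing functions are parallel lines, which gives (3).
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:loss}]
The definition of $D$ gives, for all $z,\hat z,y$,
\begin{equation}\label{three}
D_{\hat z}(y)=D_z(y)+D_{\hat z}(z)-\big(P(\hat z)-P(z)\big)(y-z).
\end{equation}
Taking $y=\hat z$ yields
\begin{equation}\label{sym}
D_z(\hat z)+D_{\hat z}(z)=\big(P(\hat z)-P(z)\big)(\hat z-z).
\end{equation}
Therefore $\ell\le\lambda m_+(r-z)+(1-\lambda)m_-(z-l)$. As $\lambda m_+=(1-\lambda)m_-$, the first claim follows.

Now consider
\[
Q_t=U_t(S_t,X_t)+D_{z_t}(X_t)=U_t(S_t,z_t)+U_t'(S_t,z_t)(X_t-z_t)+(X_t-z_t)^2.
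\]
By \eqref{three} and $\E[P(\hat z)]=P(z)$, replacing $z_t$ by $\hat z_t$ raises the conditional mean of this expression by exactly $\ell_t$. The transition that follows leaves the mean unchanged, by Lemma \ref{l:exact}(2) and the identity $X_{t+1}-z_{t+1}=X_t-\hat z_t$. Thus $\E[Q_T]=Q_{t_0}+\mathcal L$. Finally, $Q_T\ge g(X_T)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:short}]
Put $k=n-1$. At each $(t,s)$, let $y_i$ be the least $y\in[0,1]$ with
\[
P(y)\ge P(0)+\tfrac ik\big(P(1)-P(0)\big),\qquad0\le i\le k.
\]
These points are measurable in $s$, and $y_0=0$, $y_k=1$. Use the nonempty cells $[y_i,y_{i+1})$. For $z$ in such a cell, \eqref{Dbounds} gives $z-y_i\le P(z)-P(y_i)\le3/k$. Both $m_-$ and the cell length are therefore at most $3/k$, so $\ell_t\le9/k^2\le36/n^2$. The memory stores an index of $\hat z_t$, with $k$ as the absorbing state.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:long}]
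Put $H=\log(2/\tau)$. For small $\eps$, \eqref{Dbounds} gives
\begin{equation}\label{Zbounds}
\tau/2\le Z\le3\sqrt\tau\le1,\qquad\delta^*\le9\eps\le1,\qquad\delta^*\le3\eps^{1/4}Z\le Z/200.
\end{equation}
In particular, all cells used lie in $[0,1)$. Let $v_t=-\log Z(z_t)\in[0,H]$, computed at $(t,S_t)$. Let $\E_t$ denote expectation given everything before the rounding at time $t$.

\textbf{Step 1: The effect of a transition.} Condition on the rounding at time $t$. By Lemma \ref{l:exact}(2),
\[
D_{\hat z_t}(y)\ge\E[D_{z_{t+1}}(y+c)]\qquad\text{for all }y,
\]
where the right side is computed at $(t+1,S_{t+1})$. Jensen's inequality gives
\[
Z(\hat z_t)\,e^{\E[v_{t+1}]}\le\int\E\big[e^{v_{t+1}-D_{z_{t+1}}(y+c)/\tau}\big]\,\dd y=1.
\]
Hence $\E[v_{t+1}]\le-\log Z(\hat z_t)$.

\textbf{Step 2: The effect of a rounding.} Write $z=z_t$ and $Z=Z(z)$. Let $Y$ have density $e^{-D_z/\tau}/Z$, and put $G(\theta)=\log\E[e^{\theta(Y-\E Y)}]\ge0$. The density is at most $1/Z$, so $|Y-\E Y|\ge Z/4$ with probability at least $1/2$. Also, $e^w-1-w$ is nonnegative, and it is at least $w_0^2/3$ when $|w|\ge w_0$ and $0\le w_0\le1$. For $|\theta|Z\le1$ we obtain $e^{G(\theta)}\ge1+\theta^2Z^2/96$. Since $G$ is convex and $G(0)=0$, it follows that
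\[
G(\theta)\ge\tfrac1{100}\min\{\theta^2Z^2,|\theta|Z\}\qquad\text{for all }\theta.
\]
Let $m=P(\hat z_t)-P(z)$, which has mean zero. By \eqref{three},
\[
-\log Z(\hat z_t)=v_t+D_{\hat z_t}(z)/\tau-m(\E Y-z)/\tau-G(m/\tau).
\]
Take expectations, recall that $m=m_+$ with probability $\lambda$, and use Step 1. This gives
\begin{equation}\label{drift}
\tau\,\E_t[v_{t+1}-v_t]\le\ell_t-\frac{\lambda}{100}\min\Big\{\frac{m_+^2Z^2}{\tau},\,m_+Z\Big\}\le\ell_t.
\end{equation}
If $z_t\ge1$, then $\E_t[v_{t+1}-v_t]\le0=\ell_t$ by Step 1 alone.

\textbf{Step 3: Charging the loss to movement.} Suppose that $z_t<1$ is rounded in $[l_t,l_t+\delta)$. We have $\ell_t\le\delta\lambda m_+$ by Lemma \ref{l:loss}, and $2\delta\le Z/100$ by \eqref{Zbounds}. Hence \eqref{drift} gives
\begin{align*}
\ell_t+\tau\,\E_t[v_{t+1}-v_t]
&\le\lambda\Big(2\delta m_+-\frac1{100}\min\Big\{\frac{m_+^2Z^2}{\tau},\,m_+Z\Big\}\Big)\\
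&\le\frac{100\lambda\delta^2\tau}{Z^2}\le100\,\eps\lambda\delta=100\,\eps\,\E_t[\hat z_t-l_t].
\end{align*}
Let $N$ be the number of resets after time $t_0$. If there is no reset at $t$, then $\hat z_{t-1}\in\delta\mathbb Z$ and $z_t\ge\hat z_{t-1}$, so $l_t\ge\hat z_{t-1}$. At a reset after $t_0$, we have $l_t\ge\hat z_{t-1}-9\eps$. The rounding times are consecutive, $l_{t_0}\ge0$, and rounded points are at most $1$. Thus the sum of $\hat z_t-l_t$ over the rounding times is at most $1+9\eps N$, and
\begin{equation}\label{L1}
\mathcal L\le\tau H+100\,\eps\,(1+9\eps\,\E[N]).
\end{equation}

\textbf{Step 4: The number of resets.} Let $t_1,t_2,\dots$ be the reset times after $t_0$, set equal to $T$ once there are no more. Put $w_i=H-v_{t_i}\in[0,H]$. From one reset to the next, $\delta^*$ changes by a factor of at least $2$. Hence $(w_{i+1}-w_i)^2\ge(\log2)^2/4\ge1/9$ for $i<N$. By \eqref{drift} and optional stopping,
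\[
\E_{t_i}[w_{i+1}-w_i]\ge-\frac1\tau\,\E_{t_i}\sum_{t_i\le t<t_{i+1}}\ell_t.
\]
Summing the identity $(w_{i+1}-w_i)^2=w_{i+1}^2-w_i^2-2w_i(w_{i+1}-w_i)$ gives $\E[N]/9\le H^2+2H\mathcal L/\tau$. With $\tau=\eps^{3/2}$, \eqref{L1} becomes
\[
\mathcal L\le100\,\eps+\eps^{3/2}H+8100\,\eps^2H^2+16200\,\eps^{1/2}H\,\mathcal L.
\]
Here $\mathcal L$ is finite and $H=O(\log(1/\eps))$. For $\eps$ below an absolute constant, the right side is at most $101\eps+\mathcal L/2$. Therefore $\mathcal L\le202\eps$.

\textbf{Step 5: The number of states.} Fix $(t,s)$. Call a dyadic cell $[l,l+\delta)\subset[0,1)$ \emph{usable} if it contains a point $z$ with $\delta^*(z)/8<\delta<\delta^*(z)$. The policy rounds only in usable cells. There are finitely many of them by \eqref{Zbounds}. Since $Z$ is right-continuous, it suffices to test rational $z$, so the list of usable cells is measurable in $s$. Attach one such point to each usable cell as its witness.

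Fix a witness $z$ and write $Z=Z(z)$. As $D_z$ is monotone on each side of $z$, we have $Z\ge3Ze^{-D_z(z\pm3Z)/\tau}$, and so $D_z(z\pm3Z)\ge\tau$. By convexity,
\begin{equation}\label{growth}
D_z(y)\ge\frac{\tau|y-z|}{3Z}\qquad\text{for }|y-z|\ge3Z.
\end{equation}
Suppose that $|P(\tilde z)-P(z)|\le\tau/(6Z)$. Then \eqref{sym} and \eqref{growth} force $|\tilde z-z|<3Z$. Moreover, \eqref{three} and \eqref{growth} give $D_{\tilde z}(y)\ge\tau(|y-z|/(6Z)-1)$ for all $y$. Hence $Z(\tilde z)\le12eZ\le33Z$.

Now select a witness $z$ with the smallest value of $Z$. Remove all cells whose witnesses satisfy $|P(\tilde z)-P(z)|\le\tau/(6Z)$, and repeat with the remaining cells. The cells removed in one round meet $[z-3Z,z+3Z]$, and their lengths lie between $\delta^*(z)/8$ and $33^2\delta^*(z)$. This range contains at most $14$ powers of $2$. The number removed is therefore at most
\[
14\Big(\frac{48Z}{\delta^*(z)}+2\Big)\le\frac{700\,\tau}{\eps Z}.
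\]
The intervals with centres $P(z)$ and radii $\tau/(12Z(z))$, taken over the selected witnesses, are disjoint, because later radii are no larger than earlier ones. By \eqref{Dbounds} and \eqref{Zbounds}, they lie in an interval of length $4$. Thus $\sum\tau/Z(z)\le24$, and there are at most $16800/\eps$ usable cells.

The memory records the position of the current cell in the list and the endpoint chosen, or else the absorbing state. Together with $(t,S_t)$, this determines the action law and the next update.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:upper}]
Write $\sigma=\sigma_{n,T}$. We first claim that, for regular $g$, some $n$-state controller is within $C\sigma^2$ of $U^\circ$ on $\mathcal D$. Apply Lemma \ref{l:exact} with tolerance $\sigma^2$, and then Lemma \ref{l:loss}. If $n\ge\max\{2,T\}$, use Proposition \ref{p:short}. If $n<T$ and $n$ exceeds a large absolute constant, use Proposition \ref{p:long} with $\eps=C/n$. In the remaining cases $n$ is bounded, so $\sigma$ is bounded below. There we start from $z_{t_0}=1$, which needs one state and loses at most $D_1(x)\le2$. This proves the claim.

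Now let $\varphi=f(\cdot,\upsilon)$. Take $g$ from \eqref{Kfun} and extend it by its tangent lines at $0$ and $1$. For every $L>\|g''\|_\infty$, the function $g/L$ is regular. On $\mathcal D$, replacing $\varphi$ by $g$ changes the value of every policy by at most $\|\varphi-g\|_\infty$. The controller for $g/L$ thus loses at most $2\|\varphi-g\|_\infty+CL\sigma^2$. Taking $L$ close to $\|g''\|_\infty$ proves \eqref{main}.

For the last assertion, let $W_t(s,m,x)$ be the value of this controller from memory $m$. At $(t,s,x)$, use the action law of the first $m$ that minimizes $W_t(s,m,x)$. By backward induction, the value of this feedback policy is at most $\min_mW_t(s,m,x)$.
\end{proof}

The next proof uses a semiconvex envelope, a device borrowed from elliptic regularity theory (\citealp{CC95}).

\begin{proof}[Proof of Lemma \ref{l:track}]
By conditioning on its randomness, we may take $A$ to be a deterministic function of $M_K$. The density $q_k$ of $\Sigma_k$ is at most $1/2$, and it equals $1/2$ on $[1,2]$. Hence $\mathbb P(|\Sigma_K-A|\le r)\le nr$ and $\E|\Sigma_K-A|\ge1/(2n)$. This settles $K=0$. For $K\ge1$, put
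\[
\delta=\frac1{K\lceil8n/K\rceil}\in\Big[\frac1{9n},\frac1{8n}\Big],\qquad\lambda=\frac1{\delta\sqrt K},\qquad\psi(z)=\frac{\tanh(\lambda z^+)}{\lambda},\qquad\Psi(z)=\frac{\log\cosh(\lambda z)}{\lambda^2}.
\]

\textbf{Step 1: Threshold tests.} For $e:\{1,\dots,n\}\to\{\pm1\}$, define
\[
W_{k,e}(\theta)=\E\big[\psi\big(e(M_k)(\theta-\Sigma_k)\big)\big],\qquad w_k=\min_eW_{k,e}.
\]
Given $\xi_k$ and the fresh randomness at step $k$, the sign $e(M_k)$ is a function of $M_{k-1}$. Therefore
\begin{equation}\label{super}
w_k(\theta)\ge\E[w_{k-1}(\theta-\xi_k)].
\end{equation}
The function $w_k$ is continuous, nonnegative, and zero outside $[0,3]$. Put $\Delta=\int w_K$, so that $\int w_k\le\Delta$ for all $k$. Using the sign of $A-\theta$ as a test gives
\begin{equation}\label{Delta}
\Delta\le\E[\Psi(\Sigma_K-A)]\le\E|\Sigma_K-A|/\lambda.
\end{equation}

For each $m$ of positive probability, $\theta\mapsto\E[\tanh(\lambda(\theta-\Sigma_k));M_k=m]$ is strictly increasing and has one zero, $b_m$. An optimal test is $e_\theta(m)=1$ for $\theta<b_m$ and $e_\theta(m)=-1$ otherwise. Hence $\int w_k=\E[\Psi(\Sigma_k-b_{M_k})]$.

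The distribution $\psi''$ is a unit mass at $0$ minus a probability density $\zeta$ on $(0,\infty)$, where $\int_0^z\zeta=\tanh^2(\lambda z)$. Away from the points $b_m$, we thus have
\[
w_k''=q_k-r_k,\qquad r_k(\theta)=\E\big[\zeta\big(e_\theta(M_k)(\theta-\Sigma_k)\big)\big].
\]
Here $0\le r_k\le1$, because $q_k\le1/2$. Since $\tanh^2\le2\log\cosh$,
\begin{equation}\label{rk}
\int r_k=\E\big[\tanh^2\big(\lambda(\Sigma_k-b_{M_k})\big)\big]\le2\lambda^2\Delta.
\end{equation}

\textbf{Step 2: Envelopes.} Define $v_k$ by letting $v_k+\theta^2/2$ be the greatest convex minorant of $w_k+\theta^2/2$. Then $0\le v_k\le w_k$. By maximality and \eqref{super},
\[
v_k\ge\bar v_{k-1}:=\E[v_{k-1}(\cdot-\xi_k)].
\]
On each component of $\{v_k<w_k\}$, the minorant is the chord between the endpoints, so $v_k''=-1$. Such a component contains some $b_m$. Otherwise $w_k+\theta^2/2$ would be convex there and would lie below the chord. There are therefore at most $n$ components. After deleting their endpoints and the points $b_m$, at most $3n$ points in all, each remaining interval has either $v_k''=-1$ or $v_k''=q_k-r_k$.

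\textbf{Step 3: An energy estimate.} For compactly supported $v$ with $v+\theta^2/2$ convex, let $\mathcal E(v)=\int(2v-(v')^2)$. If $v\le\tilde v$ are two such functions, integration by parts gives
\[
\mathcal E(\tilde v)-\mathcal E(v)=\int(\tilde v-v)(2+\tilde v''+v'')\ge0,
\]
since the second factor is a nonnegative measure. In particular, $\mathcal E(v_0)\ge\mathcal E(0)=0$, and
\[
\mathcal E(v_{k+1})-\mathcal E(v_k)\ge\mathcal E(\bar v_k)-\mathcal E(v_k)=\int\mathrm{Var}\big(v_k'(\theta-\xi_{k+1})\big)\,\dd\theta.
\]
Let $s_k(\theta)$ be the standard deviation of $v_k'$ at a uniform point of $[\theta-\delta,\theta]$. Split $[0,1/K]$ into intervals of length $\delta$ and condition on the one containing $\xi_{k+1}$. This shows that the last integral is at least $\int s_k^2$. Hence
\begin{equation}\label{energy}
2\Delta\ge\mathcal E(v_K)\ge\sum_{k=0}^{K-1}\int s_k^2.
\end{equation}

Let $B_k$ be the set of $\theta$ for which $[\theta-\delta,\theta]$ lies in $[1,2]$ and avoids the deleted points. Its measure is at most $1$ and at least $1-\delta-3n\delta\ge1/2$. On such an interval, $v_k''=-1$ or $v_k''=1/2-r_k$. The triangle inequality for standard deviations gives
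\[
s_k(\theta)\ge\frac{\delta}{2\sqrt{12}}-\frac12\int_{\theta-\delta}^\theta r_k,\qquad\theta\in B_k.
\]
By \eqref{rk}, $\int_{B_k}s_k\ge\delta(1/14-\lambda^2\Delta)$. If $\lambda^2\Delta\le1/28$, the Cauchy--Schwarz inequality gives $\int s_k^2\ge\delta^2/784$, and \eqref{energy} yields $\lambda^2\Delta\ge1/1568$. So $\lambda^2\Delta\ge1/1568$ in every case. By \eqref{Delta},
\[
\E|\Sigma_K-A|\ge\frac{\delta\sqrt K}{1568}\ge\frac{\sqrt K}{14112\,n}\ge\frac{\sqrt{K+1}}{20000\,n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition \ref{p:hard}]
We build lotteries that reward the agent for reporting the accumulated cost, as in the quadratic score of \citet{B50}. Constants in this proof depend only on $\varphi$ and $z^*$.

\textbf{Step 1: The lotteries.} For smooth $\beta$ supported in the interior of $I$ with $\int\beta=0$, the function $G_\beta(x)=\int\varphi(x+z)\beta(z)\,\dd z$ is smooth near $0$. The linear map $\beta\mapsto(G_\beta(0),G_\beta'(0))$ is onto $\R^2$. Otherwise a nontrivial combination of $\varphi$ and $\varphi'$ would be a constant distribution in the interior of $I$, and $\varphi$ would be exponential.

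Choose $\beta_1,\beta_2$ with images $(1,0)$ and $(0,1)$. Put $G=G_{\beta_1}$ and $F=G_{\beta_2}/G$. Fix $0<r_0\le\varrho/4$ such that $G\ge1/2$ and $F'\ge1/2$ on $[-r_0,r_0]$. Set
\[
K=\min\{n,\lfloor T/8\rfloor\},\qquad e_0=\frac{r_0}{6}\cdot\frac{\sqrt{K+1}}{20000\,n}.
\]
Since $K+1\ge\min\{n,T\}/8$, the number $e_0$ is at least a constant times $\sigma_{n,T}$.

Suppose first that $\varphi$ is convex. Let $(z_1,r)$ attain $\omega_0=\omega(\varphi,e_0/3;I)>0$. Let $\Lambda$ be the slope of the chord of $\varphi$ over $[z_1-r,z_1+r]$; its size is bounded by the Lipschitz constant of $\varphi$ on $I$. The convex function $\chi(e)=\varphi(z_1+e)-\varphi(z_1)-\Lambda e$ has $\chi(0)=0$ and $\chi(\pm r)=\omega_0/2$. Hence $\chi(e)\ge\omega_0|e|/(2r)$ for $|e|\ge r$, and $\chi(e)\ge-\omega_0|e|/(2r)$ for $|e|\le r$. As $r\le e_0/3$, both cases give
\begin{equation}\label{chi}
\chi(e)\ge\frac{\omega_0}{2}\Big(\frac{3|e|}{e_0}-2\Big).
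\end{equation}

For $|a|\le r_0$, let the lottery $R_a$ have an atom of mass $\mu_2$ at $z_1-a$, and the density
\[
\frac{1-\mu_2}{|I|}+\Big(\mu_1F(a)^2+\mu_2\Lambda\int_0^a\frac{\dd y}{G(y)}\Big)\beta_1(z)-2\mu_1F(a)\beta_2(z),\qquad z\in I.
\]
For small constants $\mu_1,\mu_2>0$, this is a probability law, and $|R_a-z^*|\le\varrho/2$. For $|x|,|a|\le r_0$, direct calculation gives
\begin{align*}
\E[\varphi(x+R_a)]-\E[\varphi(x+R_x)]
={}&\mu_1G(x)\big(F(a)-F(x)\big)^2+\mu_2\chi(x-a)\\
&+\mu_2\Lambda\int_x^a\Big(\frac{G(x)}{G(y)}-1\Big)\dd y.
\end{align*}
The first term is at least $\mu_1(x-a)^2/8$, and the last is $O(\mu_2(x-a)^2)$. Taking $\mu_2$ small compared with $\mu_1$, we obtain
\begin{equation}\label{gadget}
\E[\varphi(x+R_a)]-\E[\varphi(x+R_x)]\ge\frac{\mu_1}{16}(x-a)^2+\mu_2\chi(x-a).
\end{equation}
If $\varphi$ is not convex, take $\mu_2=0$. Then \eqref{gadget} holds without its last term.

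\textbf{Step 2: The model.} The state includes the time. The inputs $\xi_0,\dots,\xi_K$ of Lemma \ref{l:track} are displayed in consecutive blocks of states. Block $0$ has length $\lceil T/8\rceil$, and every other block has length $\lfloor T/(8K)\rfloor\ge T/(16K)$. Each block is followed by one blank state, which shows only the time. The last blank occurs at a time $t^*\le T/2$. Indeed, $t^*=1$ if $T<8$, and $t^*\le\lceil T/8\rceil+T/4$ otherwise.

Actions lie in $[-r_0,r_0]$ and matter only at time $t^*$. The action $A$ taken then draws the lottery $R_A$, whose outcome is displayed in all later states.

Every step costs $z^*/T$ plus an adjustment. The steps of block $k$ share the adjustment $r_0\xi_k/6$ equally. The steps from $t^*$ onwards share the adjustment $R_A-z^*$ equally. The other steps have none. Each adjustment is at most $\varrho/T$ in size, so all costs lie in $[0,1/T]$. Moreover,
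\[
X_T+b=x+R_A,\qquad\text{where }x=r_0\Sigma_K/6+b\in[-r_0,r_0].
\]

A policy that knows the accumulated cost can choose $A=x$. For an $n$-state controller, the memories at the blank states satisfy the hypotheses of Lemma \ref{l:track}. Hence $\E|x-A|\ge e_0$. By \eqref{chi}, \eqref{gadget} and Jensen's inequality, the controller loses at least
\[
\frac{\mu_1}{16}e_0^2+\frac{\mu_2}{2}\,\omega(\varphi,e_0/3;I).
\]
The scaling property of $\omega$ gives the stated bounds.

\textbf{Step 3: A finite model.} On fine grids, round the inputs down and the lottery outcome towards $z^*$. Keep a fine finite set of actions. A controller for the finite model can be run in the original one by rounding what it observes. A policy with full memory can choose the available action nearest to the value of $x$ computed from the rounded inputs. The functions $\varphi$ and $(x,a)\mapsto\E[\varphi(x+R_a)]$ are uniformly continuous. Both expected scores therefore change by arbitrarily little, uniformly in $b$ and in the controller. Half of the lower bound remains for fine enough grids.
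\end{proof}

\begin{proof}[Proof of Theorem \ref{t:lower}]
If $\varphi$ were exponential on every $I(z^*)$, it would be analytic on $(0,1)$, and hence exponential on $[0,1]$. So it is not exponential on some $I(z^*)$. Cover $J$ by the interiors of finitely many intervals $I_i=I(z_i^*)$, including this one.

For small $\sigma$, each subinterval of $J$ of length at most $2\sigma$ lies in some $I_i$. On the intervals where $\varphi$ is exponential, its modulus is $O(\sigma^2)$. For $\sigma$ bounded below, every modulus is $O(\sigma^2)$. Hence, for all $\sigma\le1$,
\begin{equation}\label{cover}
\omega(\varphi,\sigma;J)\le\max\{\omega(\varphi,\sigma;I_i):\varphi\text{ is not exponential on }I_i\}+O(\sigma^2).
\end{equation}
Apply Proposition \ref{p:hard}, with $b=0$, to an interval attaining this maximum at $\sigma=\sigma_{n,T}$.

For the last assertion, a Lipschitz derivative gives $\omega(\varphi,\sigma)=O(\sigma^2)$. A Lipschitz derivative near $0$ and $1$ gives $\omega(\varphi,\sigma)\le\omega(\varphi,\sigma;J)+O(\sigma^2)$ for a large enough $J$.
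\end{proof}

\begin{proof}[Proof of Theorem \ref{t:risk}]
Since $X_T\in[0,1]$, we may restrict $\upsilon$ to $[0,1]$. For these values, $\omega(f(\cdot,\upsilon),\sigma)\le\omega(u,\sigma;[-1,1])$. The upper bound follows from Theorem \ref{t:upper}.

For the lower bound, fix $z_0\in(-1,1)$. Put $z^*=(1+z_0)/2$, $\upsilon_0=(1-z_0)/2$ and $\varphi=f(\cdot,\upsilon_0)$. Then $I(z^*)-\upsilon_0$ is a neighbourhood of $z_0$. Suppose that $\kappa z+u(z)$ is not exponential on it, and take $r_0$, $\gamma$ and the model from Proposition \ref{p:hard}. Start in that model with probability $\vartheta$. Otherwise start in an absorbing state with cost $\upsilon_0/T$ per step.

For any policy, a minimizer $\upsilon$ of $\E[u(X_T-\upsilon)]$ satisfies
\[
(1-\vartheta)\,u(\upsilon_0-\upsilon)\le\E[u(X_T-\upsilon_0)]\le\vartheta\max\{u(-1),u(1)\}.
\]
So $|\upsilon-\upsilon_0|\le r_0/2$ once $\vartheta$ is a small enough constant. Also $f(y,\upsilon)=\varphi(y+\upsilon_0-\upsilon)+\kappa(\upsilon-\upsilon_0)$. Apply Proposition \ref{p:hard} with $b=\upsilon_0-\upsilon$. Every $n$-state controller then has
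\[
\rho(X_T)=\E[f(X_T,\upsilon)]\ge\inf_{\pi'}\E_{\pi'}[f(X_T,\upsilon)]+\vartheta\gamma\big(\sigma_{n,T}^2+\omega(u,\sigma_{n,T};I(z^*)-\upsilon_0)\big).
\]
The infimum on the right is at least the optimal risk. To finish, apply the covering argument of \eqref{cover} to $\kappa z+u(z)$ and the neighbourhoods $I(z^*)-\upsilon_0$, and use the Lipschitz derivative near $\pm1$.
\end{proof}

\end{document}
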